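# MINIMAX SPECIFICATION TESTING IN NONSTATIONARY AUTOREGRESSION: UNIT ROOTS, SELF-INTERSECTIONS AND DIOPHANTINE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

We determine how small a nonlinear departure from a given linear AR($p$) model can be detected, whatever the roots of the model. The innovation law is unknown and symmetric, with bounded variance and a Gaussian component. The departures are $\beta$-Hölder, have small amplitude $\rho$, and vary by an amount of order $\rho$ on every unit cube. They need not make the series stationary. We prove a lower bound for all tests and construct a test that attains it. The critical amplitude is $\Gamma_T^{-\beta/(4\beta+p)}$, where $\Gamma_T$ measures the expected number of near self-intersections of the lag vector. For the random walk this is $T^{-3\beta/(8\beta+2)}$. With complex unit roots, the exponent can depend on how well the cycle frequency is approximated by rationals. For a series integrated of order three, and for almost every configuration of five or more simple unit roots, no test is consistent against all fixed smooth departures.

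## 1. Introduction

The limits of nonparametric specification testing are well understood for independent data. Against alternatives of smoothness $\beta$ in $p$ variables, the classical minimax rate is $T^{-2\beta/(4\beta+p)}$ [Ingster (1993), Guerre and Lavergne (2002); see Horowitz and Spokoiny (2001) for adaptation].

For nonstationary series, the literature has studied particular statistics. Gao, King, Lu and Tjøstheim (2009a) propose a kernel test of the random walk hypothesis and state a sufficient condition for its consistency against stationary alternatives. Gao et al. (2009b) treat a random walk regressor. Wang and Phillips (2012) allow a scalar near-integrated regressor, identify self-intersection local time in the limiting variance, and obtain power against shrinking multiples of a fixed function. These results show what certain tests can detect. We know of no minimax lower bound for these problems.

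In their Section 5, Gao et al. (2009a) leave open the construction of a test for a linear autoregression of order $p$ with at least one unit root. We ask how well any such test can perform. Consider

$$
X_t=\theta^\top Y_{t-1}+\Delta(Y_{t-1})+u_t,\qquad t=1,\dots,T, \tag{1.1}
$$

where $Y_t=(X_t,\dots,X_{t-p+1})^\top$, $Y_0=0$, the vector $\theta\in\mathbb R^p$ is given, and the $u_t$ are i.i.d. with an unknown density. The null hypothesis is $H_0:\Delta=0$. The random walk is the case $p=1$, $\theta=1$.

Our contributions are the following. They hold for the innovations and alternatives in Assumptions 2.1 and 2.2, and are stated in terms of the sequence $\Gamma_T$ defined in (2.2).

(i) For every $\theta$, no test has nontrivial minimax power against departures of amplitude $o(\Gamma_T^{-\beta/(4\beta+p)})$.

(ii) An explicit test attains this rate for amplitudes below a fixed constant. Recurrence of $Y_t$ is not required.

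(iii) We evaluate $\Gamma_T$ for a range of root configurations. For unit roots $1,e^{\pm2\pi i\omega}$, its upper growth exponent is $1-3/(4\mu-2)$, where $\mu$ is the irrationality exponent of the irrational frequency $\omega$.

(iv) When $\Gamma_T$ is bounded, even pointwise consistency is impossible. In particular, for $p\ge3$ no test of the hypothesis "linear with at least one unit root" is consistent against all bounded smooth departures.

Section 2 gives the lower bound, and Section 3 the test. Section 4 evaluates the rate in examples. Section 5 discusses the scope of the results. Technical lemmas are proved in the Appendix.

## 2. A lower bound for all tests

Let $r_t=X_t-\theta^\top Y_{t-1}$. Then $Y_t=AY_{t-1}+br_t$, where $A$ is the companion matrix and $b=(1,0,\dots,0)^\top$. The *roots* of the model are the eigenvalues of $A$, and a *unit root* is one of modulus one. The matrix $B=(A^{p-1}b,\dots,Ab,b)$ has $|\det B|=1$.

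For $0\le s<t$, put

$$
\Sigma_t=\sum_{j=0}^{t-1}A^jb(A^jb)^\top,\qquad 
\Sigma_{s,t}=\Sigma_{t-s}+(A^{t-s}-I)\Sigma_s(A^{t-s}-I)^\top, \tag{2.1}
$$

with $\Sigma_0=0$. Under $H_0$ with unit innovation variance, these are the covariance matrices of $Y_t$ and $Y_t-Y_s$. Define

$$
w_{s,t}=\det(I+\Sigma_{s,t})^{-1/2},\qquad \Gamma_T=\sum_{0\le s<t\le T}w_{s,t}. \tag{2.2}
$$

For standard normal innovations, $w_{s,t}=E\exp(-|Y_t-Y_s|^2/2)$. Thus $\Gamma_T$ is a smoothed expected count of self-intersections. Note that $2^{-1/2}\le\Gamma_T\le T^2$.

Fix $M,\beta,L>0$ and $0<\kappa\le2^{-(p+1)/2}$. A *unit cube* is a set $j+[0,1)^p$ with $j\in\mathbb Z^p$.

**Assumption 2.1.** The density $f$ of $u_t$ belongs to the class $\mathcal F$ of densities of $\varepsilon+\eta$, where $\varepsilon\sim N(0,1)$ and $\eta$ is independent of $\varepsilon$ and symmetric, with $E\eta^2\le M$.

**Assumption 2.2.** Under the alternative, $\Delta$ belongs to the class $\mathcal D(\rho)$ defined by three conditions.

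(i) The partial derivatives of $\Delta$ of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

(ii) $\|\Delta\|_\infty\le\rho$.

(iii) $\inf_{a\in\mathbb R}\int_Q(\Delta(x)-a)^2dx\ge\kappa^2\rho^2$ for every unit cube $Q$.

**Remark 2.1.** A nonstationary path may never visit a given region, and condition (iii) prevents the departure from hiding there. Since the lower bound holds even under this condition, it holds for every larger class of alternatives. The two densities used in its proof satisfy the conditions on the errors in Assumption 2.1 of Gao et al. (2009a).

Write $P_{\Delta,f}$ for the law of $(X_1,\dots,X_T)$, and define the minimax risk

$$
R_T(\rho)=\inf_{\psi}\Big\{\sup_{f\in\mathcal F}E_{0,f}\psi+\sup_{f\in\mathcal F,\ \Delta\in\mathcal D(\rho)}E_{\Delta,f}(1-\psi)\Big\},
$$

where $\psi$ ranges over all tests. Constants $c,C,\rho_0>0$ depend only on $(p,\theta,M,\beta,L,\kappa)$, unless a subscript indicates more. We take $\rho_0\le1$. Let $\mathcal G_t=\sigma(X_1,\dots,X_t)$.

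**Theorem 2.1.** *Let $\theta\in\mathbb R^p$ and $0<\rho\le\rho_0$. There are $f_0,f_1\in\mathcal F$ and a prior $\pi$ on the infinitely differentiable members of $\mathcal D(\rho)$, none depending on $T$, such that for all $T$,*

$$
\mathrm{TV}\Big(P_{0,f_0},\int P_{\Delta,f_1}\,\pi(d\Delta)\Big)\le C\big(\rho^{4+p/\beta}\,\Gamma_T+\rho^4\big)^{1/3}. \tag{2.3}
$$

*In particular, $R_T(\rho_T)\to1$ if $\rho_T\Gamma_T^{\beta/(4\beta+p)}\to0$.*

The proof uses Ingster's mixture method. The idea of hiding a random regression function in the noise, so that only close pairs of design points are informative, comes from variance estimation with independent designs [Shen, Gao, Witten and Han (2020)]. Aronow and Lopatto (2026) match the law of one observation exactly in that setting. Here the design is itself generated by the random function, so we cannot condition on it. We use a martingale argument instead.

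**Proof.** *Step 1: the prior.* Let $\chi$ be a smooth function that equals one on $[0,1]^p$ and vanishes outside $(-1/4,5/4)^p$. Let $U_j$, $j\in\mathbb Z^p$, be independent and uniform on $[0,2\pi)$. For an integer $1/h$, set

$$
\Delta(hz)=\rho\cos\Big(4\pi z_1+\sum_jU_j\chi(z-j)\Big). \tag{2.4}
$$

The Hölder constant of $\Delta$ is at most $C_0\rho h^{-\beta}$. Take $1/h=\lfloor(L/C_0\rho)^{1/\beta}\rfloor$, so that $h\asymp\rho^{1/\beta}$.

On $j+[1/4,3/4]^p$ the phase in (2.4) equals $4\pi z_1+U_j$ and runs through a full period. These sets occupy a fraction $2^{-p}$ of the volume. Hence $\int_Q(\Delta-a)^2\ge2^{-p-1}\rho^2$ for all $Q$ and $a$, and $\Delta\in\mathcal D(\rho)$.

At each $z$, some $\chi(z-j)$ equals one, so the phase is uniform modulo $2\pi$. Thus $\Delta(x)$ has the law of $\rho\cos U_0$ for every $x$.

Let $f_1$ be the convolution of the standard normal density with the centered logistic density of variance $M/2$. It inherits from the logistic density the bound

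$$
|f_1'|+|f_1''|\le Cf_1. \tag{2.5}
$$

Put $f_0(r)=Ef_1(r-\rho\cos U_0)$. Both densities lie in $\mathcal F$ if $\rho^2\le M$. Write $P_0=P_{0,f_0}$, and let $\bar P$ be the joint law of the $U_j$ and the data under the mixture.

*Step 2: stopping.* Let $\mathcal C_j=h(j+[0,1)^p)$, and let $\mathcal C_j^+$ be the union of the $\mathcal C_i$ with $|i-j|_\infty\le2$. Put $U^{(j)}=(U_i:|i-j|_\infty\le1)$. On $\mathcal C_j$, the function $\Delta$ depends only on $U^{(j)}$. Outside $\mathcal C_j^+$, it does not depend on $U^{(j)}$. Define

$$
n_j(t)=\#\{0\le s<t:Y_s\in\mathcal C_j^+\},\qquad V_t=\sum_jn_j(t)(n_j(t)-1).
$$

For $v>0$, let $\tau$ be the largest $t\le T$ with $V_t\le v$. This is a stopping time, because $V_t$ is nondecreasing and $\mathcal G_{t-1}$-measurable.

Suppose $t\ge p$. Under $P_0$, the dependence of $Y_t-Y_s$ on the last $p$ innovations is given by one of finitely many triangular matrices with unit diagonal. Hence $\Sigma_{s,t}\ge cI$. Conditioning on the non-Gaussian parts of the innovations shows that $Y_t-Y_s$ has density at most $Cw_{s,t}$. There are at most $p^2$ pairs with $t<p$, so

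$$
E_0V_T\le C\sum_{s<t<T}P_0(|Y_t-Y_s|_\infty\le5h)\le C(h^p\Gamma_T+1). \tag{2.6}
$$

*Step 3: the information up to time $\tau$.* We claim that

$$
\mathrm{KL}\big(\bar P|_{\mathcal G_\tau}\,\big\|\,P_0|_{\mathcal G_\tau}\big)\le C\rho^4v. \tag{2.7}
$$

Let $\mathcal G_t^j$ be generated by $\mathcal G_t$ and all the $U_i$ outside $U^{(j)}$. For $z\in j+[0,1]^p$, put $m_t^j(z)=\bar E[\Delta(hz)\mid\mathcal G_t^j]$. Then $m_0^j=0$.

The posterior density of $U^{(j)}$ given $\mathcal G_t^j$ changes at time $t$ only if $Y_{t-1}\in\mathcal C_j^+$. By (2.5), it then changes by a factor in $[e^{-C\rho},e^{C\rho}]$. Thus, for $\alpha\in\{0,1\}^p$, the martingale $\partial^\alpha m_t^j(z)$ has increments bounded by $C\rho^2\,1\{Y_{t-1}\in\mathcal C_j^+\}$.

Stop this martingale at $\tau$ and delete the increment due to the first visit:

$$
\tilde m_t^j=\sum_{s\le t\wedge\tau}1\{n_j(s)\ge2\}(m_s^j-m_{s-1}^j).
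$$

The indicators are predictable. With $\nu_j=(n_j(\tau)-1)_+$, each $\partial^\alpha\tilde m^j_t(z)$ is a martingale with quadratic variation at most $C\rho^4\nu_j$. On a cube of side one, $\sup|F|\le\sum_{\alpha\in\{0,1\}^p}\int|\partial^\alpha F|$. The inequalities of Jensen, Doob and Burkholder [Hall and Heyde (1980), Chapter 2] therefore give

$$
\bar E\max_t\sup_z|\tilde m_t^j(z)|^4\le C\rho^8\,\bar E\nu_j^2. \tag{2.8}
$$

Also, $|m_t^j-\tilde m_t^j|\le C\rho^2$ for $t\le\tau$.

On $\{Y_{t-1}\in\mathcal C_j\}$, let $f_t^j$ be the conditional density of $r_t$ given $\mathcal G_{t-1}^j$. If $n_j(t)=1$, the posterior of $U^{(j)}$ is still the prior, and $f_t^j=f_0$ exactly. In any case, Taylor's formula and (2.5) give

$$
|f_t^j-f_0|\le Cf_1\big(|m_{t-1}^j(Y_{t-1}/h)|+\rho^2\big),\qquad f_0\ge cf_1 .
$$

Bounding KL by the chi-squared divergence yields

$$
\mathrm{KL}(f_t^j\|f_0)\le C\big(\sup_z|m_{t-1}^j(z)|^2+\rho^4\big)1\{n_j(t)\ge2\}.
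$$

At most $\nu_j$ times $t\le\tau$ have $Y_{t-1}\in\mathcal C_j$ and $n_j(t)\ge2$. By the chain rule and convexity of KL, the left side of (2.7) is at most

$$
C\sum_j\bar E\Big[\nu_j\Big(\rho^4+\max_t\sup_z|\tilde m_t^j(z)|^2\Big)\Big]\le C\rho^4\sum_j\bar E\nu_j^2 ,
$$

where we used the Cauchy–Schwarz inequality and (2.8). Since $\sum_j\nu_j^2\le V_\tau\le v$, this proves (2.7).

*Step 4: conclusion.* By (2.6), (2.7) and Pinsker's inequality, the left side of (2.3) is at most

$$
P_0(\tau<T)+C(\rho^4v)^{1/2}\le C(h^p\Gamma_T+1)/v+C(\rho^4v)^{1/2}.
$$

Take $v=\rho^{-4/3}(h^p\Gamma_T+1)^{2/3}$. $\square$

**Corollary 2.1.** *Suppose that $\sup_T\Gamma_T<\infty$, and let $\delta>0$. For every sufficiently small $\rho>0$ there are $f_0,f_1\in\mathcal F$ with the following property. If tests $\psi_T$ satisfy $\limsup E_{0,f_0}\psi_T\le\alpha$, then some fixed, infinitely differentiable $\Delta\in\mathcal D(\rho)$ has*

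$$
\liminf_{T\to\infty}E_{\Delta,f_1}\psi_T\le\alpha+\delta .
$$

**Proof.** For small $\rho$, the right side of (2.3) is at most $\delta$ for all $T$. The prior does not depend on $T$, so Fatou's lemma gives $\int\liminf_TE_{\Delta,f_1}\psi_T\,\pi(d\Delta)\le\alpha+\delta$. $\square$

**Remark 2.2.** For the random walk, $\Gamma_T\asymp T^{3/2}$, and the quantity that governs the proof is $\rho^4hT^{3/2}$. Gao et al. (2009a), equation (3.4), require $T^{5/4}h^{1/2}\int\Delta^2f_X^2\to\infty$, where $f_X$ is the stationary density under the alternative. If $f_X$ is spread evenly over an interval of length $\sqrt T$, their condition reads $\rho^4hT^{3/2}\to\infty$. Their exponents thus agree with the lower bound. The comparison is only formal, since our alternatives need not be stationary.

## 3. A test that attains the bound

A kernel statistic multiplies residuals observed at nearby states. Under the alternative, whether the path returns to a state depends on the residual observed at the first visit. This selection effect can be as large as the signal. We handle it by conditioning on a skeleton of the path and weighting the pieces in between.

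Let $\phi$ be the standard normal density. Jensen's inequality gives

$$
e^{-M/2}\phi\le f\le1\qquad\text{for all }f\in\mathcal F. \tag{3.1}
$$

Fix $a>0$ with $\phi(a/2)+4M/a^2\le e^{-1-M/2}\phi(0)$. Then $f(a)\le f(0)/e$ for all $f\in\mathcal F$. Let $\gamma_0(x)=\operatorname{sign}(x)1\{|x|\le a\}$. For $W\ge1$, let $\gamma_W(x)=\gamma(x/W)/W$, where $\gamma$ is a smooth even probability density supported in $[-1,1]$. Put $1/h=\lceil C_1\rho^{-1/\beta}\rceil$. The constants $W$ and $C_1$ are chosen in the proof below.

*Testing scheme.*

- Let $m=4p+1$ and $n=\lfloor T/m\rfloor$. For $0\le i<n$, the $i$th *core* consists of the residuals $r_k^i=r_{im+k}$, $1\le k\le3p+1$. Put
$$
y_i=Y_{im},\qquad Z_i=Y_{im+p},\qquad D_i=Y_{im+3p+1}-A^{3p+1}y_i .
$$

- Estimate $f$ from residuals outside the cores by $\hat f=\max(\tilde f,e^{-M/2}\phi)$, where
$$
\tilde f(x)=\frac1{2\pi n}\sum_{i=1}^n\int_{|v|\le\log n}\cos(vx)\cos(vr_{im})\,dv .
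$$

- Give the $i$th core the weight
$$
g_i=\gamma_0(r^i_{p+1})\prod_{k=p+2}^{2p+1}\gamma_W(r_k^i)\Big/\prod_{k=1}^{3p+1}\hat f(r_k^i).
$$

- Let $\mathcal P$ be the set of pairs $i<j$ with $|y_i-y_j|\le1$, $|D_i|\le1$ and $|D_j|\le1$. Let $N=\#\mathcal P$.

- Divide each unit cube $Q$ into cells of side $h$, and define
$$
K_Q(z,z')=\big(h^{-p}1\{z,z'\text{ lie in the same cell}\}-1\big)1\{z,z'\in Q\}.
$$
With $Q_i$ the unit cube containing $A^py_i$, compute
$$
S_T=\sum_{(i,j)\in\mathcal P}g_ig_jK_{Q_i}(Z_i,Z_j).
$$

- Reject $H_0$ if $N<N_T:=(\Gamma_T\rho^{-4-p/\beta})^{1/2}$, or if $S_T>N\kappa^2\rho^2/8$.

**Theorem 3.1.** *Let $\theta\in\mathbb R^p$. There are constants $W,C_1,\rho_0$ with the following property. If $\rho=\rho_T\le\rho_0$ and $\rho_T\Gamma_T^{\beta/(4\beta+p)}\to\infty$, then both error probabilities of the test tend to zero, uniformly over $f\in\mathcal F$ and $\Delta\in\mathcal D(\rho_T)$. In particular, $R_T(\rho_T)\to0$.*

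When $\Gamma_T\to\infty$, Theorems 2.1 and 3.1 identify the minimax rate, with no logarithmic gap, as

$$
\rho_T^*=\Gamma_T^{-\beta/(4\beta+p)}. \tag{3.2}
$$

**Proof of Theorem 3.1.** All bounds below are uniform in $f$ and $\Delta$.

*Step 1: the number of pairs.* The hypothesis implies $\Gamma_T\to\infty$, $N_T=o(\Gamma_T)$ and $N_Th^p\rho^4\to\infty$. By Lemma A.4, $P_{0,f}(N<N_T)\to0$. Under the alternative, the test is correct when $N<N_T$. We may therefore assume $N\ge N_T$.

*Step 2: the density estimate.* Let $f^*$ be the characteristic function of $f$. It is real, and $|f^*(v)|\le e^{-v^2/2}$. By symmetry,

$$
E[\cos(vr_t)\mid\mathcal G_{t-1}]=f^*(v)\cos(v\Delta(Y_{t-1})).
$$

Separating the martingale part and the truncation error gives

$$
\epsilon:=\|\hat f-f\|_\infty\le\|\tilde f-f\|_\infty\le C\rho^2+\epsilon',\qquad E\epsilon'\le Cn^{-1/2}\log n ,
$$

with $\epsilon'\ge0$. Since $\Gamma_T\le T^2$, we eventually have $\rho\ge T^{-2\beta/(4\beta+p)}$, so $E\epsilon'=o(\rho)$. Hence, for any fixed $c_1>0$ and all sufficiently small $\rho_0$, the event $\epsilon\le c_1\rho$ has probability tending to one. We work on this event.

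*Step 3: the conditional mean.* Let $\mathcal S$ be generated by all the $D_i$ and all residuals outside the cores. The quantities $y_i$, $\mathcal P$ and $\hat f$ are $\mathcal S$-measurable. By Lemma A.2, the cores are independent given $\mathcal S$.

Fix $(i,j)\in\mathcal P$, and write $Q=Q_i$ and $H_{ij}=g_ig_jK_Q(Z_i,Z_j)$. The function $K_Q$ is the kernel of the orthogonal projection $\Pi$ of $L^2(Q)$ onto the mean-zero functions that are constant on cells. Lemma A.2 gives

$$
E[H_{ij}\mid\mathcal S]=c_ic_j\big\langle J_f\Pi\Delta+\Pi e_i,\ J_f\Pi\Delta+\Pi e_j\big\rangle, \tag{3.3}
$$

where $1\le c_i,c_j\le C$, $J_f\ge2$, and $|e_i|,|e_j|\le C\rho/W+C_W(\rho^2+\epsilon)$. Choose $W$ large, and then $c_1$ and $\rho_0$ small, so that the last bound is at most $\kappa\rho/4$.

If $\beta\le1$, the oscillation of $\Delta$ on a cell is at most $Ch^\beta$. If $\beta>1$, the Taylor polynomial of $\Delta$ at any point is bounded by $C\rho$ on a ball of radius $\rho^{1/\beta}$, so $|\nabla\Delta|\le C\rho^{1-1/\beta}$. In both cases the oscillation is at most $\kappa\rho/2$ when $C_1$ is large. Assumption 2.2(iii) then gives $\|J_f\Pi\Delta\|\ge\kappa\rho$. By (3.3),

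$$
E[S_T\mid\mathcal S]\ge N\kappa^2\rho^2/4\qquad\text{under the alternative}.
$$

Under $H_0$, Lemma A.2 with $\rho=0$ gives $|E[S_T\mid\mathcal S]|\le C_WN\epsilon^2$. This is at most $N\kappa^2\rho^2/16$ if $c_1$ is small.

*Step 4: the conditional variance.* By Lemma A.2, $E[H_{ij}^2\mid\mathcal S]\le Ch^{-p}$. The same lemma and the bound $\|\Pi F\|_\infty\le2\|F\|_\infty$ show that the conditional mean of $H_{ij}$, given $\mathcal S$ and either one of its two cores, is $O(\rho)$. So two terms sharing one index have conditional covariance $O(\rho^2)$. Terms with no common index are conditionally independent.

Each index belongs to at most $C\sqrt N$ pairs. Indeed, the points $y_j$ of its partners can be split into $C$ groups of diameter at most one, and any two indices in a group form a pair in $\mathcal P$. Consequently,

$$
\frac{\operatorname{Var}(S_T\mid\mathcal S)}{N^2\rho^4}\le\frac{C}{Nh^p\rho^4}+\frac{C}{(N\rho^4)^{1/2}}\to0 .
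$$

Chebyshev's inequality completes the proof. $\square$

## 4. Examples of the rate

If some root has modulus greater than one, then $\Gamma_T$ is bounded by Lemma A.1(iv), and Corollary 2.1 applies. In this section all roots lie in the closed unit disc, and only the unit roots are listed.

Write $\|x\|$ for the distance from $x$ to the nearest integer. A vector $(\omega_1,\dots,\omega_d)$ is *badly approximable* if $\inf_{k\ge1}k^{1/d}\max_l\|k\omega_l\|>0$. Quadratic irrationals are examples with $d=1$. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\omega$ is the supremum of those $\mu'$ for which $\|k\omega\|\le k^{1-\mu'}$ infinitely often. Frequencies below are distinct points of $(0,1/2)$.

**Theorem 4.1.** (i) *The order of $\Gamma_T$ is given by the following table. In the last four rows the unit roots are simple, and $\omega$, or $(\omega_1,\omega_2)$, is badly approximable.*

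| Unit roots | $\Gamma_T\asymp$ |
|---|---|
| none | $T^2$ |
| one simple root | $T^{3/2}$ |
| two simple roots of unity | $T\log T$ |
| three or more simple roots of unity | $T$ |
| $1$, with multiplicity two | $T^{1/2}$ |
| $1$, with multiplicity at least three | $1$ |
| $e^{\pm2\pi i\omega}$ | $T$ |
| $1,\ e^{\pm2\pi i\omega}$ | $T^{1/2}\log T$ |
| $1,\ -1,\ e^{\pm2\pi i\omega}$ | $T^{1/3}$ |
| $e^{\pm2\pi i\omega_1},\ e^{\pm2\pi i\omega_2}$ | $(\log T)^2$ |

(ii) *Suppose that the unit roots are $1,e^{\pm2\pi i\omega}$, all simple, and that $\omega$ is irrational with irrationality exponent $\mu$. Then*

$$
\limsup_{T\to\infty}\frac{\log\Gamma_T}{\log T}=1-\frac3{4\mu-2}.
$$

(iii) *Suppose that there are $q$ unit roots, all simple. If $q\le4$, then $\Gamma_T\to\infty$. If $q\ge5$, then $\Gamma_T$ is bounded for Lebesgue almost every vector of frequencies of the nonreal unit roots, but tends to infinity on a dense $G_\delta$ set of such vectors.*

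**Example 4.1.** Consider Lipschitz departures ($\beta=1$) from an AR(3) model with a stochastic trend and a cycle of frequency $\omega$. By (3.2), the minimax rate is $T^{-1/7}$ when $\omega$ is rational. When $\omega$ is a quadratic irrational, it is $T^{-1/14}(\log T)^{-1/7}$.

**Example 4.2.** The monthly seasonal random walk $X_t=X_{t-12}+u_t$ has twelve unit roots, and its lag vector is transient. It can nevertheless be tested at the rate $T^{-\beta/(4\beta+12)}$. In contrast, Corollary 2.1 applies to a trend with two cycles of generic frequencies, and to

$$
X_t=3X_{t-1}-3X_{t-2}+X_{t-3}+u_t.
$$

For every $p\ge3$, the last model belongs to the composite hypothesis (5.4) of Gao et al. (2009a). This proves claim (iv) of the Introduction.

**Proof of Theorem 4.1.** The two rows with a repeated root are Lemma A.5(ii). Suppose from now on that the $q$ unit roots are simple.

If they are all roots of unity, Lemma A.5(i) gives $w_{t-k,t}\le Ck^{-q/2}$, with a matching lower bound when $k$ is a multiple of their common order. Hence $\Gamma_T\asymp T\sum_{k\le T}k^{-q/2}$, which gives the first four rows.

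In general, let there be $q_1$ real unit roots and $q_2$ conjugate pairs. Lemma A.5(i) becomes

$$
w_{t-k,t}\asymp k^{-q_1/2}\prod_{l=1}^{q_2}\big(k+t\|k\omega_l\|^2\big)^{-1}. \tag{4.1}
$$

Put $G_t=\sum_{k=1}^tw_{t-k,t}$, so that $\Gamma_T=\sum_{t\le T}G_t$. Below, $K$ runs over powers of two.

*Lower bounds.* Let $\delta(k)=\max_l\|k\omega_l\|$, and let $Ct^{q_2/(q_2+2)}\le K\le t$. By Dirichlet's pigeonhole argument, at least $cK(K/t)^{q_2/2}$ integers $1\le k\le K$ satisfy $\delta(k)\le(K/t)^{1/2}$. A given $k$ is counted only when $K\ge\max(k,t\delta(k)^2)$. By (4.1), the sum of $K^{-q/2}$ over such $K$ is at most $Cw_{t-k,t}$. Therefore

$$
G_t\ge c\,t^{-q_2/2}\sum_{Ct^{q_2/(q_2+2)}\le K\le t}K^{1-(q_1+q_2)/2}.
$$

For $(q_1,q_2)=(0,1),(1,1),(2,1),(0,2)$, the right side has order

$$
1,\qquad t^{-1/2}\log t,\qquad t^{-2/3},\qquad t^{-1}\log t, \tag{4.2}
$$

respectively. Summing over $t$ gives the lower bounds in the last four rows.

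*Upper bounds for $q_2=1$.* Suppose that $\|k\omega\|\ge ck^{-\nu}$ for all $k$, where $\nu\ge1$; constants may now depend on $\nu$. The integers with $\|k\omega\|\le x$, including zero, are then at least $cx^{-1/\nu}$ apart. So at most $CKx^{1/\nu}$ of them lie in $[1,2K]$.

Put $x_0=\max\{(K/t)^{1/2},K^{-\nu}\}$. For $K\le k<2K$ we have $k+t\|k\omega\|^2\ge ct\max(x_0,\|k\omega\|)^2$. Splitting the values of $\|k\omega\|$ dyadically from $x_0$ gives

$$
\sum_{K\le k<2K}(k+t\|k\omega\|^2)^{-1}\le CKx_0^{1/\nu-2}/t .
$$

Hence

$$
G_t\le C\sum_{K\le t}K^{-q_1/2}\min\big\{K^{2\nu}/t,\ (K/t)^{1/(2\nu)}\big\}. \tag{4.3}
$$

For $\nu=1$ this matches the first three orders in (4.2).

*Upper bound for $(q_1,q_2)=(0,2)$.* The points $k(\omega_1,\omega_2)$, $0\le k<2K$, are $cK^{-1/2}$-separated on the torus. Classify $k\in[K,2K)$ by $j_l=\lfloor C\sqrt K\|k\omega_l\|\rfloor$, $l=1,2$. For large $C$, each class has at most four members and the class $(0,0)$ is empty. Let

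$$
\sigma=\sum_{j\ge1}(K+tj^2/K)^{-1}\le C\min(K/t,t^{-1/2}).
$$

These $k$ contribute at most $C(\sigma/K+\sigma^2)\le C/t$ to $G_t$. Thus $G_t=O(t^{-1}\log t)$, which completes (i).

*Proof of (ii).* If $\nu>\mu-1$, then (4.3) applies with $q_1=1$. Its terms increase up to $K\asymp t^{1/(2\nu+1)}$ and do not increase afterwards. Hence $\Gamma_T=O(T^{1-3/(4\nu+2)}\log T)$. When $\mu=\infty$, use instead the bound $\Gamma_T\le CT$ from (4.1).

If $0<\nu<\mu-1$, then infinitely many $k$ satisfy $\|k\omega\|\le k^{-\nu}$. For $T=\lceil2k^{2\nu+1}\rceil$, this lag alone contributes at least $cTk^{-3/2}\ge c'T^{1-3/(4\nu+2)}$. Let $\nu$ tend to $\mu-1$ in both bounds.

*Proof of (iii).* By (4.1), $G_t\ge ct^{1-q/2}$, which is not summable when $q\le4$.

If $q\ge5$, then $q_2\ge2$ and $q_1+q_2\ge3$. By the Borel–Cantelli lemma, almost every frequency vector satisfies $\|k\omega_l\|\ge ck^{-2}$ for all $k,l$ and some $c>0$. The terms of (4.1) with $t>k^{10}$ are then at most $Ck^8t^{-2}$, and their sum is finite.

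The integral of the right side of (4.1) over the frequencies is at most $Ck^{-q_1/2}(kt)^{-q_2/2}\le Ck^{-3/2}t^{-1}$. This is summable over $k\le t\le k^{10}$, so the remaining terms also have a finite sum almost everywhere.

Finally, the sum of the right side of (4.1) over all $k\le t$ is lower semicontinuous in the frequencies and infinite at rational vectors. It is therefore infinite on a dense $G_\delta$ set. $\square$

## 5. Conclusion and extensions

Under Assumptions 2.1 and 2.2, the single sequence $\Gamma_T$ determines whether a given linear autoregression can be tested against small nonlinear departures, and at what rate. The number of unit roots alone determines neither.

The lower bound carries over to unknown $\theta$, to larger classes of innovations and to larger classes of alternatives. It uses the fact that the innovation law is unknown, because $f_0$ and $f_1$ have different variances. It does not exclude consistent tests against stationary alternatives only.

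The upper bound needs a given $\theta$, a Gaussian component in the innovations, and a small departure of comparable size on all unit cubes. The test depends on $\rho$ and the class parameters, and we have not optimized its constants for practical use. Adaptation to $\beta$, and the rates for departures confined to part of the state space, are left open.

## APPENDIX

Write $w_k=\det(I+\Sigma_k)^{-1/2}$ for $k\ge0$. This sequence is nonincreasing. We use the identity $\Sigma_{j+k}=\Sigma_j+A^j\Sigma_k(A^j)^\top$ and the bound $\Sigma_p=BB^\top\ge cI$ throughout. As in Section 3, $m=4p+1$.

**Lemma A.1.** *Suppose that all roots lie in the closed unit disc. Then:*

(i) *$\Sigma_{2k}\le C\Sigma_k$ for $k\ge p$, and $w_{2k}\ge cw_k$ for all $k$.*

(ii) *$2^{-p}w_t\le w_{s,t}\le w_{t-s}$. Moreover, $\sum_{k\le T}kw_k\le2^p\Gamma_T$ and $\Gamma_{2T}\le C\Gamma_T$.*

(iii) *$w_{ms,mt}\ge cw_{s,t}$ for $p\le s<t$.*

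*If instead some root has modulus greater than one, then:*

(iv) *$\sup_T\Gamma_T<\infty$.*

**Proof.** (i) This is an inequality of Turán type. Let $a_j=x^\top A^jb$ and $l=\lfloor k/p\rfloor$. The Cayley–Hamilton theorem for $A^l$ expresses $a_j$, for $j\ge pl$, as a combination of $a_{j-l},\dots,a_{j-pl}$ with coefficients bounded by $2^p$. Since $2k\le4pl$, iterating at most $3p$ times in each residue class modulo $l$ gives $\sum_{j<2k}a_j^2\le C\sum_{j<pl}a_j^2$. Both claims follow.

(ii) We have $\Sigma_{t-s}\le\Sigma_{s,t}\le4\Sigma_t$, which gives the first two claims. For the third, note that $w_{s,s+k}$ is nonincreasing in $s$. Lags $k\le T/2$ therefore contribute at most $4\Gamma_T$ to $\Gamma_{2T}$. The other lags contribute at most $CT^2w_{\lceil T/2\rceil}\le C\sum_{k\le T}kw_k$.

(iii) Put $k=t-s$, $H=I+\Sigma_k$ and $G=\sum_{l<m}A^{lk}$, so that $A^{mk}-I=G(A^k-I)$. By (i), $I+\Sigma_{mk}\le CH$ and $\Sigma_{ms}\le C\Sigma_s$. Also,

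$$
A^{lk}H(A^{lk})^\top\le C\Sigma_{mk+p}\le CH\qquad\text{for }l<m.
$$

Hence $\tilde G=H^{-1/2}GH^{1/2}$ has bounded norm. With $F=H^{-1/2}(A^k-I)\Sigma_s(A^k-I)^\top H^{-1/2}$,

$$
\det(I+\Sigma_{ms,mt})\le C\det H\det(I+\tilde GF\tilde G^\top)\le C\det H\det(I+F)=C\det(I+\Sigma_{s,t}).
$$

(iv) Let $x^*A=\lambda x^*$ with $x\ne0$ and $|\lambda|>1$. Since $B$ is invertible, $x^*b\ne0$. Under $H_0$, the coefficient of $u_1$ in $x^*(Y_t-Y_s)$ has modulus at least $c|\lambda|^t$. Hence $w_{s,t}\le C|\lambda|^{-t}$. $\square$

**Lemma A.2.** *Let $f\in\mathcal F$, $\|\Delta\|_\infty\le\rho\le1$ and $W\ge1$. Given $\mathcal S$, the cores are independent. Suppose that $\epsilon=\|\hat f-f\|_\infty\le1$, that $|D_i|\le1$, and that $Q$ is a unit cube within distance $\|A^p\|$ of $A^py_i$. Then $Z_i$ has conditional density at most $C$, and $|g_i|\le C_W$ on $\{Z_i\in Q\}$. Moreover, on $Q$,*

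$$
E[g_i1\{Z_i\in dz\}\mid\mathcal S]=c_i\big(J_f\Delta(z)+a_i+e_i(z)\big)\,dz, \tag{A.1}
$$

*where $c_i,J_f,a_i$ do not depend on $z$, and*

$$
1\le c_i\le C,\qquad 2\le J_f\le C,\qquad|a_i|\le C\rho,\qquad|e_i(z)|\le C\rho/W+C_W(\rho^2+\epsilon).
$$

*The constant $C$ does not depend on $W$.*

**Proof.** The residuals have joint density $\prod_tf(r_t-\Delta(Y_{t-1}))$. In each core, replace the last $p$ residuals by $D_i$. This change of variables has unit Jacobian. The factors outside the cores are $\mathcal S$-measurable. The factors of core $i$ depend only on $y_i$, $D_i$ and its first $2p+1$ residuals. This proves conditional independence.

Drop the superscript $i$, and write $\Delta_k=\Delta(Y_{im+k-1})$. The conditional density of $(r_1,\dots,r_{2p+1})$ is

$$
c_i\prod_{k=1}^{3p+1}f(r_k-\Delta_k),
$$

with the last $p$ residuals determined by $D_i$. The first $2p+1$ factors form a probability density. So (3.1) gives $1\le c_i\le C$. Since $Z_i=A^py_i+B(r_1,\dots,r_p)^\top$, the density of $Z_i$ is bounded. If $Z_i\in Q$ and $g_i\ne0$, all residuals of the core are bounded by $CW$, and so $|g_i|\le C_W$.

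Let $\ell=-f'/f$. This function is odd, and $\ell(x)=E[\varepsilon\mid\varepsilon+\eta=x]$. By Jensen's inequality and (3.1),

$$
e^{\ell(x)^2/2}\le E[e^{\varepsilon^2/2}\mid\varepsilon+\eta=x]=\phi(0)/f(x)\le e^{(x^2+M)/2}.
$$

This gives the standard bound $\ell(x)^2\le x^2+M$. Also, $|f''|\le C$. When all $|r_k|\le CW$, we therefore have

$$
\prod_{k=1}^{3p+1}\frac{f(r_k-\Delta_k)}{\hat f(r_k)}=1+\sum_{k=1}^{3p+1}\ell(r_k)\Delta_k+O_W(\rho^2+\epsilon). \tag{A.2}
$$

Fix $Z_i=z$. The density in (A.1) is $c_i$ times the integral of (A.2) against

$$
\gamma_0(r_{p+1})\prod_{k=p+2}^{2p+1}\gamma_W(r_k)\,dr_{p+1}\cdots dr_{2p+1}.
$$

We evaluate the terms in turn.

The constant term and the terms with $k\le p$ vanish, because $\gamma_0$ is odd.

The term $k=p+1$ gives $J_f\Delta(z)$, where $J_f=\int\gamma_0\ell=2\log(f(0)/f(a))\in[2,C]$.

The terms with $p+2\le k\le2p+1$ vanish. Indeed, $\Delta_k$ depends only on earlier residuals, and $\int\gamma_W\ell=0$.

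Given $y_i$ and $D_i$, the sum of the last $p$ terms is a function $\Psi$ of

$$
Y_{im+2p+1}-A^{2p+1}y_i=x(z)+r_{p+1}A^pb+B(r_{p+2},\dots,r_{2p+1})^\top,
$$

where $x(z)=A^{p+1}(z-A^py_i)$ is bounded on $Q$. The bound on $\ell$ gives $|\Psi(x)|\le C\rho(1+|x|)$. Define

$$
\bar\Psi(x)=\int\Psi(x+Bv)\prod_{k=1}^p\gamma_W(v_k)\,dv .
$$

Move the derivatives onto $\gamma_W$. For bounded $x$, the first derivatives of $\bar\Psi$ are then $O(\rho)$ and the second derivatives are $O(\rho/W)$. The last $p$ terms contribute

$$
\int_0^a\big[\bar\Psi(x(z)+rA^pb)-\bar\Psi(x(z)-rA^pb)\big]\,dr .
$$

This is $O(\rho)$, and its gradient in $z$ is $O(\rho/W)$. On $Q$ it therefore equals $a_i+O(\rho/W)$. $\square$

**Lemma A.3.** *Suppose that all roots lie in the closed unit disc. Under $H_0$, with any $f\in\mathcal F$ and any deterministic initial state, let $N'$ count the pairs $s<t$ of multiples of $m$ in $[0,T]$ with $|Y_t-Y_s|\le1$. Then $E(N')^2\le C\Gamma_T^2$.*

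**Proof.** Condition on all the $\eta_t$. The process is then a Gaussian Markov chain with covariances (2.1). All times below are multiples of $m$. Put $E_{s,t}=\{|Y_t-Y_s|\le1\}$.

A Gaussian vector $\xi$ with covariance $\Omega$ and any mean satisfies

$$
P(|\xi|\le1)\le CEe^{-|\xi|^2/2}\le C\det(I+\Omega)^{-1/2}.
$$

This gives $P(E_{s,t})\le Cw_{s,t}$ and the *forward bound*

$$
P(E_{s',t'}\mid\mathcal G_t)\le Cw_{t'-t}\qquad\text{for }s'\le t\le t' .
$$

We also need a *backward bound*. Let $0<s_1<s_2$ and $l=\min(s_1,s_2-s_1)$. Given $(Y_t)_{t\ge s_2}$, the covariance of $Y_{s_1}$ has determinant

$$
\det\Sigma_{s_1}\det\Sigma_{s_2-s_1}/\det\Sigma_{s_2}\ge c\det\Sigma_l\ge cw_l^{-2},
$$

by Lemma A.1(i). So $Y_{s_1}$ falls in any unit ball with conditional probability at most $Cw_l$. This also holds trivially when $l=0$.

Now let $t\le t'$, $k=t'-t$ and $P_*=P(E_{s,t}\cap E_{s',t'})$. There are four cases.

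(a) If $s'\ge t$, then $P_*\le Cw_{s,t}w_{s'-t,t'-t}$. These terms sum to at most $C\Gamma_T^2$.

(b) If $s'<s$, put $l=\min(s',s-s')$. Taking the better of the forward and backward bounds gives $P_*\le Cw_{s,t}w_{\max(k,l)}$. For fixed $(s,t)$, each $(k,l)$ arises at most twice.

(c) If $s\le s'<t$ and $s'-s\le k$, then $P_*\le Cw_{s,t}w_k$. For fixed $(s,t,k)$, there are at most $k+1$ values of $s'$.

(d) If $s\le s'<t$ and $s'-s>k$, put $l=\min(s,s'-s)$. We claim that $P_*\le Cw_{s',t'}w_{\max(k,l)}$. For $l\ge k$, this follows from the backward bound. For $l<k$, we have $s<k<t-s$, so $t'\le3(t-s)$. Lemma A.1 then gives $w_{s,t}\le w_{t-s}\le Cw_{t'}\le Cw_{s',t'}$, and the forward bound proves the claim. For fixed $(s',t')$, each $(k,l)$ arises at most twice.

Each of (b)–(d) thus contributes at most $C\Gamma_T\sum_{k=0}^T(k+1)w_k$. By Lemma A.1(ii), this is at most $C\Gamma_T^2$. $\square$

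**Lemma A.4.** *If $\Gamma_T\to\infty$ and $N_T=o(\Gamma_T)$, then $\sup_{f\in\mathcal F}P_{0,f}(N<N_T)\to0$.*

**Proof.** By Lemma A.1(iv), all roots lie in the closed unit disc. We first show that one stretch of the sample produces enough pairs with probability bounded below. We then use many stretches.

*Step 1: one pair.* Let $n_0\ge p$ and $S=mn_0$. Start the null process at a point $y$ with $y^\top\Sigma_S^{-1}y\le R$. We claim that

$$
P((i,j)\in\mathcal P)\ge c_Rw_{i,j}\qquad\text{for }n_0\le i<j. \tag{A.3}
$$

Put $s=im$, $t=jm$, $k=t-s$ and $k'=k-3p-1\ge p$. Then

$$
y_j-y_i=(A^k-I)A^sy+A^{k'}D_i+\xi+\zeta ,
$$

where $\xi$ and $\zeta$ collect the contributions of the $\varepsilon$'s and the $\eta$'s outside core $i$. The vectors $D_i,D_j,\xi,\zeta$ are independent. We have $\xi\sim N(0,\Omega)$, $E\zeta=0$ and $\operatorname{Cov}\zeta\le M\Omega$, where

$$
\Omega=\Sigma_{k'}+(A^k-I)\Sigma_s(A^k-I)^\top,\qquad cI\le\Omega\le\Sigma_{s,t}.
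$$

Write $|x|_\Omega^2=x^\top\Omega^{-1}x$. By Jensen's inequality, the density of $\xi+\zeta$ at $x$ is at least $cw_{s,t}\exp(-|x|_\Omega^2/2)$. Next,

$$
A^{k'}(A^{k'})^\top\le CA^{k'-p}\Sigma_p(A^{k'-p})^\top\le C\Sigma_{k'},\qquad A^s\Sigma_S(A^s)^\top\le\Sigma_{2s}\le C\Sigma_s .
$$

Hence $|A^{k'}D_i|_\Omega\le C|D_i|$ and $|(A^k-I)A^sy|_\Omega^2\le CR$. By (3.1), $P(|D_i|\le1)=P(|D_j|\le1)\ge c$. Thus $P((i,j)\in\mathcal P)\ge c_Rw_{s,t}$, and Lemma A.1(iii) gives (A.3).

*Step 2: one stretch.* Put $K=2^{p+2}+1$. For a large integer $n'$, let $n^*=\lfloor n'/2\rfloor$, and let $n_0=n_0(n')$ be the largest integer with $\Gamma_{Kn_0}\le\Gamma_{n^*}/4$. Then $n_0<n^*$, and $n_0\to\infty$ as $n'\to\infty$. By maximality and Lemma A.1(ii),

$$
\Gamma_{n_0}\ge c\Gamma_{n'}. \tag{A.4}
$$

Consider the terms $w_{i,j}$ of $\Gamma_{n^*}$ with $i<n_0$. Those with $j\le Kn_0$ sum to at most $\Gamma_{n^*}/4$. The others have lag $k>(K-1)n_0$, and each lag occurs at most $n_0$ times. They sum to at most $(K-1)^{-1}\sum_{k\le n^*}kw_k\le\Gamma_{n^*}/4$. Therefore

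$$
\sum_{n_0\le i<j\le n^*}w_{i,j}\ge\Gamma_{n^*}/2\ge c\Gamma_{n'}. \tag{A.5}
$$

Let $N(n')$ count the pairs of $\mathcal P$ with $n_0\le i<j<n'$. It is $\mathcal G_{mn'}$-measurable. With $S=mn_0$, call the stretch *favorable* if $Y_S^\top\Sigma_S^{-1}Y_S\le R$.

Restart the process at time $S$, and note that $n_0+n^*<n'$. For a favorable stretch, (A.3) and (A.5) give $E[N(n')\mid\mathcal G_S]\ge c_R\Gamma_{n'}$. Lemmas A.3 and A.1(ii) give $E[N(n')^2\mid\mathcal G_S]\le C\Gamma_{n'}^2$. By the Paley–Zygmund inequality, a favorable stretch satisfies

$$
P\big(N(n')\ge c_R\Gamma_{n'}\mid\mathcal G_S\big)\ge c_R , \tag{A.6}
$$

with a smaller $c_R>0$.

*Step 3: many stretches.* Fix an integer $J$. Starting from $n'=n$, apply the map $n'\mapsto n_0(n')$ a total of $J$ times. For large $T$ this gives $J$ consecutive disjoint stretches. By (A.4) and Lemma A.1(ii), each has $\Gamma_{n'}\ge c_J\Gamma_T$.

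Since $E[Y_S^\top\Sigma_S^{-1}Y_S]\le p(1+M)$, Markov's inequality shows that more than half of the stretches are unfavorable with probability at most $2p(1+M)/R$. Apply (A.6) to the favorable stretches in time order. For large $T$, this gives

$$
P_{0,f}(N<c_Rc_J\Gamma_T)\le2p(1+M)/R+(1-c_R)^{J/2},
$$

uniformly in $f$. Let $T\to\infty$, then $J\to\infty$, and then $R\to\infty$. $\square$

The orders of $\Sigma_t$ used in the last lemma are classical [Chan and Wei (1988)]. We include the short argument.

**Lemma A.5.** *Suppose that all roots lie in the closed unit disc.*

(i) *If the unit roots $\lambda_1,\dots,\lambda_q$ are simple, then for $1\le k\le t$,*

$$
w_{t-k,t}\asymp\prod_{j=1}^q\big(k+t|\lambda_j^k-1|^2\big)^{-1/2}.
$$

(ii) *Suppose that the only unit root is $1$, with multiplicity $d$. Then $\Gamma_T\asymp T^{1/2}$ if $d=2$, and $\Gamma_T\asymp1$ if $d\ge3$.*

**Proof.** A fixed complex change of basis alters $w_{s,t}$ by at most a constant factor. Put $s=t-k$.

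(i) Choose a basis in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_q)\oplus A_0$, where $A_0$ has spectral radius less than one. The first $q$ coordinates $b_j$ of $b$ are nonzero, because $B$ is invertible. The sums $\sum_{l<t}(\lambda_i\bar\lambda_j)^l$ are bounded for $i\ne j$, and so are the powers of $A$. Hence $\Sigma_{s,t}$ differs by a bounded matrix from

$$
\operatorname{diag}\big(|b_j|^2(k+s|\lambda_j^k-1|^2)\big)_{j\le q}\oplus0 .
$$

Both matrices are positive semidefinite, so they are comparable after adding $I$. Replacing $s$ by $t$ changes each entry by a factor of at most five.

(ii) Since $b$ is a cyclic vector, there is a basis in which $A=J\oplus A_0$, where $J$ is a Jordan block and the corresponding part of $b$ is the last coordinate vector. The first $d$ coordinates of $A^jb$ are $\binom j{d-1},\dots,\binom j0$. The others decay geometrically.

Let $\Lambda_t=\operatorname{diag}(t^{2d-1},t^{2d-3},\dots,t)$. The Gram matrix of these polynomials over $0\le j<t$, scaled on both sides by $\Lambda_t^{-1/2}$, has a nonsingular limit. Hence $I+\Sigma_t\asymp\Lambda_t\oplus I$. For $s\ge p$ we have $\Sigma_s\asymp I+\Sigma_s$, and so

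$$
w_{s,t}^{-2}\asymp\det\big(\Lambda_k+(J^k-I)\Lambda_s(J^k-I)^\top\big). \tag{A.7}
$$

The terms with $s<p$ have a finite sum, since $w_{s,t}\le w_k\le Ck^{-d^2/2}$.

For $d=2$, the determinant in (A.7) equals $k^3t$. This gives $\Gamma_T\asymp T^{1/2}$.

For $d\ge3$, apply the Cauchy–Binet formula to the matrix $(\Lambda_k^{1/2},(J^k-I)\Lambda_s^{1/2})$. Keep only the minor formed by the last column of the first block and the last $d-1$ columns of the second. The determinant in (A.7) is then at least $k^{2d-1}s^{(d-1)^2}$. Thus $w_{s,t}\le Ck^{-5/2}s^{-2}$, which is summable. $\square$

## REFERENCES

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. Preprint, arXiv:2607.13170.

Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann. Statist.* **16** 367–401.

Gao, J., King, M., Lu, Z. and Tjøstheim, D. (2009a). Specification testing in nonlinear and nonstationary time series autoregression. *Ann. Statist.* **37** 3893–3928.

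Gao, J., King, M., Lu, Z. and Tjøstheim, D. (2009b). Nonparametric specification testing for nonlinear time series with nonstationarity. *Econometric Theory* **25** 1869–1892.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18** 1139–1171.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Horowitz, J. L. and Spokoiny, V. G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69** 599–631.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

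Wang, Q. and Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. *Ann. Statist.* **40** 727–758.
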